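\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{Which smooth exact penalty functions reduce to standard ones?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik proved that the basic smooth penalty function of Huyer and Neumaier is exact precisely when the standard
nonsmooth penalty function is exact. We determine all nonlinear terms and shifts for which a reduction of this kind is
possible. Two conditions, a doubling condition and a bound on the shift, are necessary and sufficient for it, both
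locally and globally. We also find all cases in which the local exact penalty parameter of the smooth penalty function
is determined by that of the standard one, and show that the dependence is then always a power law. For homogeneous
penalty functions, including the basic one, we describe the exact set of possible pairs of these parameters.
\end{abstract}

\section{Introduction}

Exact penalization turns a constrained optimization problem into a single problem in which the difficult constraints
are absent \cite{Burke}. The usual price is the loss of differentiability. Huyer and Neumaier \cite{HN} showed that an
additional variable $\eps \ge 0$ can be used to obtain an exact penalty function that is smooth for $\eps > 0$. Their
construction was generalized in \cite{WMZ, DolgI}, and its variants are used in semi-infinite programming and optimal
control \cite{Lin, Li}.

For the problem of minimizing $f(x)$ subject to $0 \in \Phi(x)$ and $x \in A$, we consider the family
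\begin{equation} \label{SmoothPF}
  F_{\lambda}(x, \eps) = f(x) + \frac{1}{\eps} \phi\big( d(0, \Phi(x) - \eps^{\kappa} w)^2 \big) + \lambda \beta(\eps),
  \quad \eps > 0.
\end{equation}
Here $\phi$ and $\beta$ are continuous nondecreasing functions vanishing only at zero, $w$ is a fixed vector (the
shift), and $\kappa > 0$. In \cite{HN, WMZ, DolgII} one has $\kappa = 1$. Allowing any $\kappa$ covers, after a change
of the variable $\eps$, the variants with $\eps^{-\alpha}$ in place of $\eps^{-1}$.

The closest earlier work is Dolgopolik's paper \cite{DolgII}. Its main result (Theorems~1--3) states that for
$\phi(t) \equiv \beta(t) \equiv t$ and $\kappa = 1$ the function $F_{\lambda}$ is exact if and only if
$f(x) + \sigma d(0, \Phi(x))$ is exact. The exact penalty parameters satisfy $\lambda^* = (\sigma^*)^2 / 4$ if $w = 0$,
and in general
\begin{equation} \label{OldBounds}
  \frac{(\sigma^*)^2}{4} - \| w \| \sigma^* \le \lambda^* \le \Big( \frac{\sigma^*}{2} + \| w \| \Big)^2.
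\end{equation}
The same paper gives reductions for $w = 0$ and $\beta(\eps) = \eps$ with any $\phi$, and for $w = 0$, $\phi(t) = t$,
$\beta(\eps) = 2 \sqrt{\eps}$. It also contains comparison theorems, which handle $\phi$ and $\beta$ with positive
derivatives at zero, and an example in which a shift destroys exactness. For nonlinear programs and a class of convex
$\phi$, an equivalence with classical exact penalty functions was obtained by Wang, Ma and Zhou \cite{WMZ}. Sufficient
conditions for exactness under power-type lower bounds on $\phi$ and $\beta$ are given in \cite[Theorem~5]{DolgI}, and
the passage from local to global exactness is studied in \cite{DolgI, DolgExt}. If $\lambda$ multiplies the whole penalty
term, then a global reduction always follows by minimizing over $\eps$ \cite[Corollary~3.3]{DolgPar}. This argument does
not apply to \eqref{SmoothPF}, where $\lambda$ multiplies only the last term.

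Our purpose is to find the exact range of validity of the reduction theorem. Put
\begin{equation} \label{Eta}
  \eta_w(r) = \inf_{\eps > 0} \Big\{ \frac{1}{\eps} \phi\big( (r + \eps^{\kappa} \| w \|)^2 \big) + \beta(\eps) \Big\},
  \quad r \ge 0, \qquad \eta = \eta_0.
\end{equation}
We prove that the local exactness of $F_{\lambda}$ is equivalent to that of $f(x) + \sigma \omega(d(0, \Phi(x)))$ for all
problems with lower semicontinuous $f$ if and only if, near zero,
$$
  \beta(2 \eps) = O(\beta(\eps)), \qquad \eta_w = O(\eta), \qquad \omega \asymp \eta,
$$
where $\asymp$ means that the ratio lies between two positive constants. The same conditions on the whole half-line
characterize the equivalence of global exactness. If one of the first two conditions fails near zero, and the constraint
takes values in a space of dimension at least two, then the exactness of $F_{\lambda}$ can be destroyed by multiplying
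$f$ by a constant. In that case no standard penalty function at all is equivalent to $F_{\lambda}$.

The quantitative part of the reduction theorem is completed as well. We characterize the penalty functions for which the
local parameter $\lambda^*$ is a function of $\sigma^*$. With $\omega = \eta$, this function is necessarily
$\lambda^* = (\sigma^*)^{1 + b}$, where $b$ is the index of regular variation of $\beta$. Finally, we replace
\eqref{OldBounds} by the exact range of $\lambda^*$, for arbitrary set-valued constraints and all homogeneous members of
the family \eqref{SmoothPF}.

Section~\ref{SecReduction} contains the reduction theorems, and Section~\ref{SecParameter} deals with the exact penalty
parameter. The idea of eliminating $\eps$ by minimization, and the way of discarding large values of the penalty term, are
taken from \cite{DolgII}.

\section{A criterion for the reduction to a standard penalty function}
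\label{SecReduction}

Fix a real normed space $Y \ne \{ 0 \}$, a vector $w \in Y$ and a number $\kappa > 0$. A function from
$\R_+ = [0, +\infty)$ to itself is called \textit{admissible} if it is continuous, nondecreasing, unbounded, and vanishes
only at zero. Its value at $+\infty$ is taken to be $+\infty$. Fix admissible functions $\phi$ and $\beta$ (barrier-type
functions are discussed in Remark~\ref{RemScope}), and write
$$
  \psi(r) = \phi(r^2), \qquad \gamma(\eps) = \eps^{\kappa} \| w \|, \qquad w = \| w \| u \ \text{ with } \| u \| = 1.
$$
These data remain fixed, while the problem
$$
  \min f(x) \quad \text{subject to} \quad 0 \in \Phi(x), \quad x \in A \eqno{(\mathcal{P})}
$$
varies. Here $A$ is a subset of a topological space $X$, $f \colon X \to \R \cup \{ +\infty \}$, and
$\Phi \colon X \rightrightarrows Y$ has closed values. Put $d_{\Phi}(x) = d(0, \Phi(x))$. Definition \eqref{SmoothPF} is
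completed by setting $F_{\lambda}(x, 0) = f(x)$ for feasible $x$, and $F_{\lambda}(x, 0) = +\infty$ for all other $x$.
Every admissible function $\omega$ defines a standard penalty function
$$
  G_{\sigma}[\omega](x) = f(x) + \sigma \omega(d_{\Phi}(x)).
$$

\begin{definition}
Let $x^*$ be a local solution of $(\mathcal{P})$ with $f(x^*) < +\infty$. We call $F_{\lambda}$ \textit{exact at} $x^*$
if $(x^*, 0)$ is a local minimizer of $F_{\lambda}$ on $A \times \R_+$ for some $\lambda > 0$. The infimum of these
$\lambda$ is denoted by $\lambda^*(x^*)$.
\end{definition}

\begin{definition}
Let $(\mathcal{P})$ be \textit{solvable}, i.e. let its optimal value $f^*$ be finite and attained. We call $F_{\lambda}$
\textit{globally exact} if $F_{\lambda} \ge f^*$ on $A \times \R_+$ for some $\lambda > 0$. The infimum of these
$\lambda$ is denoted by $\lambda^*$.
\end{definition}

For $\lambda > \lambda^*$ the global minimizers of $F_{\lambda}$ are exactly the pairs $(x^*, 0)$ with $x^*$ solving
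$(\mathcal{P})$, so this is the usual notion (cf. \cite[Remark~1]{DolgII}). The exactness of $G_{\sigma}[\omega]$ and its
parameters $\sigma^*(x^*)$ and $\sigma^*$ are defined in the same way. Lower semicontinuity (l.s.c.) of $f$ is always
understood relative to $A$.

We record some properties of the functions \eqref{Eta}. If $r$ ranges over a compact subset of $(0, +\infty)$, then $\eps$
in \eqref{Eta} can be restricted to a compact subset of $(0, +\infty)$. Thus, for $r > 0$ the infimum is attained and
$\eta_w$ is continuous. Being nondecreasing and upper semicontinuous, $\eta_w$ is also continuous at zero. Clearly,
$\eta_w \ge \eta$.

Call a pair of positive numbers $(r, e)$ \textit{balanced} if $\psi(r) = e \beta(e)$. Every $r > 0$ and every $e > 0$
belongs to such a pair, and $r \to 0$ if and only if $e \to 0$. Considering the cases $\eps \le e$ and $\eps \ge e$ in
\eqref{Eta}, we get
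\begin{equation} \label{Balance}
  \beta(e) \le \eta(r) \le 2 \beta(e) \quad \text{for every balanced pair } (r, e).
\end{equation}
In particular, $\eta$ is admissible. The two conditions that govern the reduction are
\begin{gather}
  \beta(2 \eps) \le C \beta(\eps), \tag{D} \\
  \eta_w(r) \le C \eta(r). \tag{S}
\end{gather}
They are said to hold \textit{near zero} (\textit{everywhere}) if, for some $C > 0$, they hold for all sufficiently small
(for all) positive arguments. Condition (D) is the $\Delta_2$-condition familiar from the theory of Orlicz spaces.
Condition (S) is trivially true for $w = 0$.

Four auxiliary results are needed. The first two concern the inequalities
\begin{gather}
  \frac{\psi(\rho)}{\eps} + \lambda \beta(\eps) \ge \sigma \omega(\rho + \gamma(\eps))
  \quad \forall \rho \in [0, \delta) \quad \forall \eps \in (0, \delta), \label{Lower} \\
  \inf_{\eps > 0} \Big\{ \frac{\psi(r + \gamma(\eps))}{\eps} + \lambda \beta(\eps) \Big\} \le \sigma \omega(r)
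  \quad \forall r \in (0, \delta), \label{Upper}
\end{gather}
where $\omega$ is admissible, $\lambda, \sigma > 0$ and $\delta \in (0, +\infty]$. For
$\rho = d(\eps^{\kappa} w, \Phi(x))$ we have $d_{\Phi}(x) \le \rho + \gamma(\eps)$ and
$\rho \le d_{\Phi}(x) + \gamma(\eps)$. Therefore \eqref{Lower} and \eqref{Upper} imply, respectively,
\begin{gather}
  F_{\lambda}(x, \eps) \ge G_{\sigma}[\omega](x) \quad \text{if } 0 \le \eps < \delta \text{ and }
  d(\eps^{\kappa} w, \Phi(x)) < \delta, \label{LowerF} \\
  \inf_{\eps \ge 0} F_{\lambda}(x, \eps) \le G_{\sigma}[\omega](x) \quad \text{if } x \in A \text{ and }
  d_{\Phi}(x) < \delta. \label{UpperF}
\end{gather}

\begin{lemma} \label{LemTransfer}
Let $f$ be finite and l.s.c. at a local solution $x^*$. If \eqref{Lower} holds for some $\delta > 0$, and $x^*$ is a local
minimizer of $G_{\sigma}[\omega]$ on $A$, then $(x^*, 0)$ is a local minimizer of $F_{\lambda}$ on $A \times \R_+$. If
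\eqref{Upper} holds for some $\delta > 0$, then the converse implication is true.
\end{lemma}

\begin{proof}
We may assume that $\delta$ is finite. For $x \in A$ near $x^*$ we have $f(x) \ge f(x^*) - \psi(\delta) / \delta$. Hence
$F_{\lambda}(x, \eps) \ge f(x^*)$ if $\eps < \delta$ and $d(\eps^{\kappa} w, \Phi(x)) \ge \delta$. Together with
\eqref{LowerF}, this proves the first claim.

Now let $F_{\lambda}(x, \eps) \ge f(x^*)$ for $x \in A$ near $x^*$ and $\eps \le \eps_0$. Shrink the neighbourhood so that
$f(x) \ge f(x^*) - \min\{ \lambda \beta(\eps_0), \sigma \omega(\delta) \}$ in it. Then $F_{\lambda}(x, \eps) \ge f(x^*)$
for all $\eps \ge 0$. The inequality $G_{\sigma}[\omega](x) \ge f(x^*)$ follows from \eqref{UpperF} if
$d_{\Phi}(x) < \delta$, and from the choice of the neighbourhood otherwise.
\end{proof}

\begin{lemma} \label{LemSuff}
Let (D), (S) and $\omega \asymp \eta$ hold near zero. Then for every $\sigma$ there are $\lambda$ and $\delta$ satisfying
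\eqref{Lower}, and for every $\lambda$ there are $\sigma$ and $\delta$ satisfying \eqref{Upper}. If the three conditions
hold everywhere, one can take $\delta = +\infty$.
\end{lemma}

\begin{proof}
It is enough to treat $\omega = \eta$. The left-hand side of \eqref{Upper} is at most $\max\{ 1, \lambda \} \eta_w(r)$,
so \eqref{Upper} follows from (S).

To prove \eqref{Lower}, take $\rho \ge 0$ and $\eps > 0$, and choose a balanced pair $(r, e)$ with $r \ge \rho$ and
$$
  \psi(r) = e \beta(e) = \max\{ \psi(\rho), \ 2 C \eps \beta(2 C \eps) \}.
$$
Note that $r \to 0$ as $\rho, \eps \to 0$. The function $e \mapsto e \beta(e)$ is strictly increasing, so
$e \ge 2 C \eps$. Either $e = 2 C \eps$ or the pair $(\rho, e)$ is balanced, and thus
$\beta(e) \le \eta(\rho) + \beta(2 C \eps)$. Let $s$ be a minimizer in the definition of $\eta_w(r)$. By (S) and
\eqref{Balance},
\begin{equation} \label{LargeMinimizer}
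  \frac{e \beta(e)}{s} \le \frac{\psi(r + \gamma(s))}{s} + \beta(s) = \eta_w(r) \le 2 C \beta(e).
\end{equation}
Hence $s \ge e / (2C) \ge \eps$, and
$$
  \eta(\rho + \gamma(\eps)) \le \eta(r + \gamma(s)) \le \eta_w(r) \le 2 C \big( \eta(\rho) + \beta(2 C \eps) \big).
$$
Put $K = 2 C \sigma$. Since $\eta(\rho) \le \psi(\rho) / (K \eps) + \beta(K \eps)$, we arrive at
$$
  \sigma \eta(\rho + \gamma(\eps)) \le \frac{\psi(\rho)}{\eps} + K \beta(K \eps) + K \beta(2 C \eps).
$$
By repeated use of (D), the last two terms are bounded by $\lambda \beta(\eps)$ for some $\lambda$.
\end{proof}

For the converse we use the function
$$
  P_{\lambda}(y) = \inf_{\eps > 0} \Big\{ \frac{\psi(\| y - \eps^{\kappa} w \|)}{\eps} + \lambda \beta(\eps) \Big\},
  \quad y \in Y.
$$
Observe that $P_{\lambda}(-r u)$ is the left-hand side of \eqref{Upper}. In particular, $P_1(-r u) = \eta_w(r)$.

We also use a special class of problems. Take $C^{\infty}$ functions $\chi, \zeta \colon \R \to [0, 1]$ supported in
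$(1, 2)$, such that $\zeta(3/2) = 1$ and $\chi = 1$ on the support of $\zeta$. Given $y_n \in Y \setminus \{ 0 \}$ and
$t_n \ge 0$ with $\| y_n \| + t_n = O(2^{-n^2})$, define the \textit{test problem} by
\begin{equation} \label{Test}
  X = A = \R, \qquad f(x) = - \sum_{n \ge 1} \zeta(2^n x) t_n, \qquad \Phi(x) = \sum_{n \ge 1} \chi(2^n x) y_n.
\end{equation}
Both $f$ and $\Phi$ are single-valued, bounded and infinitely differentiable. If we only know that $y_n \to 0$ and
$t_n \to 0$, we first pass to a subsequence that decays fast enough.

\begin{lemma} \label{LemTest}
The point $x^* = 0$ is a global solution of the test problem, and $f^* = 0$. One has $F_{\lambda} \ge 0$ on
$\R \times \R_+$ iff $P_{\lambda}(y_n) \ge t_n$ for all $n$. The point $(0, 0)$ is a local minimizer of $F_{\lambda}$ iff
$P_{\lambda}(y_n) \ge t_n$ for all large $n$. The same is true for $G_{\sigma}[\omega]$, with $\sigma \omega(\| y_n \|)$
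in place of $P_{\lambda}(y_n)$. If $2^n x$ is replaced by $x - n$ in \eqref{Test}, then the global statements hold for
arbitrary $y_n \ne 0$ and $t_n \ge 0$.
\end{lemma}

\begin{proof}
The terms of each sum have disjoint supports. If $f(x) < 0$, then for some $n$ we have $x \in (2^{-n}, 2^{1 - n})$,
$\Phi(x) = y_n \ne 0$ and $f(x) \ge - t_n$. At $x_n = 3 \cdot 2^{-n-1}$ we have $\Phi(x_n) = y_n$ and $f(x_n) = -t_n$.
Finally, $F_{\lambda}(x_n, \eps_n) < 0$ implies $\lambda \beta(\eps_n) < t_n$, so such points $(x_n, \eps_n)$ tend to
$(0, 0)$ as $n \to \infty$. These facts give all the claims about \eqref{Test}. The modified problem is treated in the same
way.
\end{proof}

The next lemma is the main step in the proof of necessity. Put $N = \max\{ 2, 2^{1/\kappa} \}$ and $M = 3 N$, so that
$\gamma(\eps / N) \le \gamma(\eps) / 2$.

\begin{lemma} \label{LemNec}
Let $\dim Y \ge 2$ or $\eta_w(0) = 0$. Suppose that for some $\lambda \ge 1$ and $\delta \in (0, +\infty]$
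\begin{equation} \label{Scaling}
  P_{\lambda}(y) \ge M P_1(y) \quad \text{whenever } y \ne 0 \text{ and } P_1(y) < \delta.
\end{equation}
Then (D) and (S) hold near zero. If $\delta = +\infty$, they hold everywhere.
\end{lemma}

\begin{proof}
We first show that $\eta_w(0) = 0$ also when $\dim Y \ge 2$. There is a unit vector $z$ with $\| z + s w \| \ge 1$ for all
$s \in \R$: take a vector outside $\R w$, subtract a nearest point of $\R w$, and normalize. For small $e > 0$ choose $r$
with $\psi(r) = \lambda e \beta(e)$, and put $y = e^{\kappa} w + r z \ne 0$. Then
$P_1(y) \le P_{\lambda}(y) \le 2 \lambda \beta(e) < \delta$. By \eqref{Scaling}, there is $\eps > 0$ such that
$$
  \frac{\psi(\rho)}{\eps} + \beta(\eps) \le \frac{\lambda \beta(e)}{N}, \qquad \rho = \| y - \eps^{\kappa} w \|.
$$
The choice of $z$ gives $\rho \ge r$, whence $\eps \ge N e$. By the triangle inequality,
$$
  \gamma(\eps) / 2 \le \gamma(\eps) - \gamma(e) \le \rho + r \le 2 \rho.
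$$
Thus $\gamma(\eps / N^2) \le \rho$, and $\eta_w(0) \le N^2 \psi(\rho) / \eps + \beta(\eps) \le N \lambda \beta(e)$.
Letting $e \to 0$ we get $\eta_w(0) = 0$.

Now take any balanced pair $(r, e)$ with $t := \lambda \beta(e) < \delta$. The function $\eta_w$ is continuous and
unbounded, and vanishes at zero. Hence there are $\rho, \eps > 0$ with
\begin{equation} \label{Level}
  \eta_w(\rho) = \frac{\psi(\rho + \gamma(\eps))}{\eps} + \beta(\eps) = t.
\end{equation}
For $y = - \rho u$, inequality \eqref{Scaling} reads
\begin{equation} \label{AllS}
  \frac{\psi(\rho + \gamma(s))}{s} + \lambda \beta(s) \ge 3 N t \quad \forall s > 0.
\end{equation}
Take $s = \eps / N$. By \eqref{Level}, the first term in \eqref{AllS} is at most $N t$. Therefore
$\beta(\eps / N) > \beta(e)$, and so $\eps > N e$. It follows that $\beta(2 e) \le \beta(\eps) \le \lambda \beta(e)$,
which is (D).

Next, take $s = e$ in \eqref{AllS}. This gives $\psi(\rho + \gamma(e)) \ge (3N - 1) t e > \psi(r)$, and so
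$r < \rho + \gamma(e)$. Consequently,
$$
  r + \gamma(\eps / N) \le \rho + 2 \gamma(\eps / N) \le \rho + \gamma(\eps).
$$
Using the point $\eps / N$ in the definition of $\eta_w(r)$, and then \eqref{Level} and \eqref{Balance}, we obtain
$\eta_w(r) \le N t \le N \lambda \eta(r)$. This is (S).
\end{proof}

We can now prove the main result.

\begin{theorem} \label{ThmMain}
For an admissible function $\omega$ the following statements are equivalent:
\begin{enumerate}
\item (D), (S) and $\omega \asymp \eta$ hold near zero;

\item for every problem $(\mathcal{P})$ and every local solution $x^*$ at which $f$ is finite and l.s.c., the function
$F_{\lambda}$ is exact at $x^*$ iff $G_{\sigma}[\omega]$ is exact at $x^*$;

\item for every solvable problem $(\mathcal{P})$ with $f$ bounded below on $A$, the function $F_{\lambda}$ is globally
exact iff $G_{\sigma}[\omega]$ is globally exact.
\end{enumerate}
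Moreover, suppose that $\dim Y \ge 2$, and (D) or (S) fails near zero. Then there is a problem in one real variable, with
bounded $C^{\infty}$ data and a global solution $x^*$, such that $F_{\lambda}$ is globally exact for the objective $f$,
but is not even exact at $x^*$ for the objective $M f$.
\end{theorem}

\begin{proof}
The implication $1 \Rightarrow 2$ follows from Lemmas~\ref{LemTransfer} and \ref{LemSuff}.

To prove $1 \Rightarrow 3$, put $T = f^* - \inf_A f$. Let $G_{\sigma}[\omega] \ge f^*$ on $A$, and take $\lambda$ and a
finite $\delta$ satisfying \eqref{Lower}. Choose $\eps_0 \in (0, \delta)$ with $\psi(\delta) / \eps_0 \ge T$, and increase
$\lambda$ so that $\lambda \beta(\eps_0) \ge T$. These choices give $F_{\lambda}(x, \eps) \ge f^*$ for $x \in A$ if
$\eps \ge \eps_0$ or $d(\eps^{\kappa} w, \Phi(x)) \ge \delta$. In the remaining case \eqref{LowerF} applies. Conversely,
let $F_{\lambda} \ge f^*$ on $A \times \R_+$. Take $\sigma$ and a finite $\delta$ satisfying \eqref{Upper}, and increase
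$\sigma$ so that $\sigma \omega(\delta) \ge T$. Then $G_{\sigma}[\omega] \ge f^*$ on $A$ by \eqref{UpperF}.

Suppose next that \eqref{Scaling} fails for all $\lambda \ge 1$ and $\delta > 0$. Then there are $y_n \ne 0$ with
$$
  t_n := P_1(y_n) < 1 / n, \qquad P_n(y_n) < M t_n.
$$
Choose $\eps_n$ with $\psi(\| y_n - \eps_n^{\kappa} w \|) / \eps_n + \beta(\eps_n) < 1/n$. Then $\eps_n \to 0$ and
$\| y_n - \eps_n^{\kappa} w \| \to 0$, so $y_n \to 0$. By Lemma~\ref{LemTest}, $F_{\lambda}$ is globally exact for the
corresponding test problem. For the objective $M f$ it is not exact at $0$, since
$P_{\lambda}(y_n) \le P_n(y_n) < M t_n$ for $n \ge \lambda$. In view of Lemma~\ref{LemNec}, this proves the last assertion
of the theorem.

Finally, let statement 2 or statement 3 hold. The exactness of $G_{\sigma}[\omega]$ is preserved when $f$ is multiplied by
$M$. Hence the problem just constructed cannot exist, and \eqref{Scaling} holds for some $\lambda$ and $\delta$.

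We also have $\eta_w(0) = 0$. Otherwise, take $r_n \to +0$, $y_n = - r_n u$ and $t_n = \sqrt{\omega(r_n)}$, with $r_n$ so
small that $t_n \le \eta_w(0) \le P_1(y_n)$. For this test problem $F_{\lambda}$ is globally exact, while
$G_{\sigma}[\omega]$ is not exact at $0$, a contradiction. Thus, Lemma~\ref{LemNec} yields (D) and (S) near zero.

By the implications already proved, statements 2 and 3 hold with $\eta$ in place of $\omega$. Suppose that
$\omega(r_n) / \eta(r_n)$ tends to $0$ or $+\infty$ for some $r_n \to +0$. Take $y_n = r_n u$ and
$t_n = \max\{ \omega(r_n), \eta(r_n) \}$. Then one of the functions $G_{\sigma}[\omega]$ and $G_{\sigma}[\eta]$ is globally
exact, and the other is not exact at $0$. This is impossible, so $\omega \asymp \eta$ near zero.
\end{proof}

The last assertion rules out every penalty function $f + \sigma \varphi$ in which $\varphi$ depends only on the
constraints, since the exactness of such a function is invariant under positive scaling of $f$.

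For objectives that need not be bounded below, the behaviour of $\phi$ and $\beta$ at infinity matters as well.

\begin{theorem} \label{ThmGlobal}
Let $\omega$ be admissible. The global exactness of $F_{\lambda}$ is equivalent to that of $G_{\sigma}[\omega]$ for all
solvable problems if and only if (D), (S) and $\omega \asymp \eta$ hold everywhere.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{LemSuff} and \eqref{LowerF}, \eqref{UpperF} with $\delta = +\infty$ (if $\Phi(x)$ is
empty, both penalty functions are infinite).

Assume the equivalence. Theorem~\ref{ThmMain} gives (S) near zero, so $\eta_w(0) = 0$. If \eqref{Scaling} with
$\delta = +\infty$ fails for every $\lambda$, choose $y_n \ne 0$ with $P_n(y_n) < M P_1(y_n)$, and put $t_n = P_1(y_n)$.
For the modified problem of Lemma~\ref{LemTest}, $F_{\lambda}$ is globally exact for $f$ but not for $M f$, which
contradicts the equivalence. Hence (D) and (S) hold everywhere by Lemma~\ref{LemNec}. By the sufficiency part,
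$G_{\sigma}[\omega]$ and $G_{\sigma}[\eta]$ are globally exact for the same problems. The modified problem with
$y_n = r_n u$ and $t_n = \max\{ \omega(r_n), \eta(r_n) \}$ now shows that $\omega(r_n) / \eta(r_n)$ cannot tend to $0$ or
$+\infty$ along any sequence $r_n > 0$.
\end{proof}

The conditions become explicit in the cases of most interest. The first is $\omega(r) \equiv r$. For finitely many equality
and inequality constraints, it corresponds to the $\ell_1$ penalty function.

\begin{corollary} \label{CorL1}
Statements 2 and 3 of Theorem~\ref{ThmMain} hold with $\omega(r) \equiv r$ if and only if there are $C, c_1, c_2 > 0$ such
that for all small $\eps > 0$
$$
  \beta(2 \eps) \le C \beta(\eps), \qquad \eps^{\kappa} \| w \| \le C \beta(\eps), \qquad
  \psi(c_1 \beta(\eps)) \le \eps \beta(\eps) \le \psi(c_2 \beta(\eps)).
$$
\end{corollary}

\begin{proof}
By \eqref{Balance}, $\eta(r) \asymp r$ near zero iff $c_1 \beta(e) \le r \le c_2 \beta(e)$ for some $c_1, c_2 > 0$ and all
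small balanced pairs. These bounds imply the third condition. Conversely, the third condition gives
$c_1 \beta(e') < r < c_2 \beta(e'')$ for $e' < e < e''$, and we let $e', e'' \to e$.

It remains to show that, given (D) and $\eta(r) \asymp r$, condition (S) is equivalent to $\gamma = O(\beta)$. If (S) holds,
apply Lemma~\ref{LemSuff} and put $\rho = 0$ in \eqref{Lower}. Conversely, let $\gamma \le C \beta$ near zero, and fix
$\tau \in (0, 1]$ with $\tau^{\kappa} C \le c_1 / 2$. For small $r$ choose $e$ with $c_1 \beta(e) = 2 r$. Then
$r + \gamma(\tau e) \le c_1 \beta(e)$, and the point $\eps = \tau e$ in \eqref{Eta} gives
$\eta_w(r) \le (1 + 1 / \tau) \beta(e) = O(r)$.
\end{proof}

\begin{corollary} \label{CorPower}
Let $w \ne 0$, and let $\psi(r) \asymp r^p$ near zero for some $p > 0$. Then (S) holds near zero iff
$\eps^{\kappa p - 1} = O(\beta(\eps))$ as $\eps \to 0$. In particular, if $\kappa = 1$ and $0 < \phi'_+(0) < +\infty$, then
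statements 2 and 3 of Theorem~\ref{ThmMain} hold for some $\omega$ iff $\beta(2 \eps) + \eps = O(\beta(\eps))$ as
$\eps \to 0$.
\end{corollary}

\begin{proof}
Let $(r, e)$ be a small balanced pair. If $e^{\kappa p - 1} = O(\beta(e))$, then
$\psi(r + \gamma(e)) = O(r^p + e^{\kappa p}) = O(e \beta(e))$, and (S) follows from \eqref{Balance}. Conversely, under (S)
inequality \eqref{LargeMinimizer} provides $s \ge e / (2C)$ with $\psi(\gamma(s)) / s + \beta(s) \le 2 C \beta(e)$. Hence
$s \to 0$ and $s^{\kappa p - 1} = O(\beta(e))$ as $e \to 0$. This forces $\kappa p > 1$, and then
$e^{\kappa p - 1} = O(\beta(e))$.
\end{proof}

\begin{example} \label{ExPower}
Let $\psi(r) = r^p$ and $\beta(\eps) = \eps^b$ with $p, b > 0$, and put $q = p b / (1 + b)$. The substitution
$\eps = r^{p / (1 + b)} s$ in \eqref{Eta} gives
$$
  \eta_w(r) = r^q \eta_{c w}(1), \qquad c = r^{\kappa p / (1 + b) - 1}.
$$
Let $w \ne 0$. Then $\eta_{c w}(1) \to +\infty$ as $c \to +\infty$. Hence the reduction of Theorem~\ref{ThmMain} holds iff
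$\kappa p \ge 1 + b$, and that of Theorem~\ref{ThmGlobal} holds iff $\kappa p = 1 + b$. In both cases the standard penalty
function is $f + \sigma d_{\Phi}^q$. The main result of \cite{DolgII} is the case $p = 2$, $b = \kappa = 1$, and the
counterexample \cite[Example~3]{DolgII} has $p = b = \kappa = 1$.

The failure can be seen even on a linear problem. Let $X = A = Y = \R$, $f(x) = \mu x$, $\Phi(x) = x$, $p = b = 2$ and
$w = \kappa = 1$. The minimum of $F_{\lambda}(\cdot, \eps)$ is attained at $x = \eps (1 - \mu / 2)$, and equals
$\eps \mu (1 - \mu / 4) + \lambda \eps^2$. Thus $F_{\lambda}$ is exact, locally or globally, iff $0 \le \mu \le 4$.
\end{example}

\begin{remark} \label{RemScope}
(i) The truncation arguments in Lemma~\ref{LemTransfer} and in the proof of $1 \Rightarrow 3$ show that exactness in
statements 2 and 3 depends only on the values of $\phi$ and $\beta$ near zero. So Theorem~\ref{ThmMain} also covers
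barrier-type functions and an upper bound on $\eps$, as in \cite{HN, WMZ}: one first makes $\phi$ and $\beta$ admissible
by changing them away from zero.

(ii) In \cite[Theorem~1]{DolgII} the continuity of $d_{\Phi}$ at $x^*$ is assumed instead of the lower semicontinuity of
$f$. This case is included. Indeed, if $\eta_w(0) = 0$, then $\psi(\gamma(\eps)) / \eps + \lambda \beta(\eps)$ tends to
zero along some sequence $\eps \to 0$. Hence, for $d_{\Phi}$ continuous at $x^*$, the exactness of either penalty function
at $x^*$ forces $f$ to be l.s.c. there.

(iii) For $w = 0$, a constraint $y_0 \in \Phi(x)$ in a metric space is covered by passing to the mapping
$x \mapsto [d(y_0, \Phi(x)), +\infty) \subset \R$.
\end{remark}

\section{The Exact Penalty Parameter}
\label{SecParameter}

We first determine when one exact penalty parameter can be computed from the other. We then study the homogeneous case, in
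which a nonzero shift makes this impossible.

\subsection{The Case of a Negligible Shift}

The function $\beta$ is \textit{regularly varying at zero with index} $b$ if $\beta(c \eps) / \beta(\eps) \to c^b$ as
$\eps \to +0$ for every $c > 0$. We write $g \sim h$ if $g / h \to 1$ at zero. In this subsection $\sigma^*(x^*)$ refers to
$G_{\sigma}[\eta]$. The passage from $B$ to $\beta$ in the proof below is a Tauberian argument of a classical type
(cf. \cite{BGT}), which we give in full.

\begin{theorem} \label{ThmPowerLaw}
Let (D) and (S) hold near zero. The following statements are equivalent:
\begin{enumerate}
\item there is a function $\Lambda$, independent of the problem, such that $\lambda^*(x^*) = \Lambda(\sigma^*(x^*))$
whenever $f$ is l.s.c. at a local solution $x^*$ and $G_{\sigma}[\eta]$ is exact at $x^*$;

\item $\beta$ is regularly varying at zero with some index $b \ge 0$, and $\eta_{c w} \sim \eta$ for every $c > 0$.
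\end{enumerate}
If they hold, then
$$
  \lambda^*(x^*) = \sigma^*(x^*)^{1 + b}.
$$
\end{theorem}

\begin{proof}
If $\beta$ is regularly varying with index $b$, then for $a > 0$, $\lambda = a^{1 + b}$ and $s = a \eps$ we have
\begin{equation} \label{Rescale}
  \frac{\psi(\rho)}{\eps} + \lambda \beta(\eps) = (a + o(1)) \Big( \frac{\psi(\rho)}{s} + \beta(s) \Big)
  \quad \text{as } \eps \to 0,
\end{equation}
uniformly in $\rho \ge 0$.

Assume statement 2. By Lemma~\ref{LemTransfer}, the formula for $\lambda^*(x^*)$ will follow if we prove, for
$\omega = \eta$ and $\lambda = a^{1 + b}$, inequality \eqref{Upper} when $\sigma > a$ and inequality \eqref{Lower} when
$\sigma < a$.

For \eqref{Upper}, put $c = a^{-\kappa}$, and let $s$ be a minimizer in the definition of $\eta_{c w}(r)$. Then $s \to 0$
as $r \to 0$. Apply \eqref{Rescale} with $\rho = r + c \gamma(s) = r + \gamma(\eps)$. It shows that the left-hand side of
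\eqref{Upper} is at most $(a + o(1)) \eta_{c w}(r) = (a + o(1)) \eta(r)$.

For \eqref{Lower}, fix $\nu \in (0, 1)$ with $(1 + \nu)^2 \sigma < a$, and put $t = \psi(\rho) / s + \beta(s)$, where
$s = a \eps$. By \eqref{Rescale}, it suffices to show that
\begin{equation} \label{Goal}
  \eta(\rho + \gamma(\eps)) \le (1 + \nu)^2 t
\end{equation}
for small $\rho$ and $\eps$. Choose $r$ with $\eta(r) = (1 + \nu) t$. Then $r > \rho$, because $\eta(\rho) \le t$. Also
$\psi(r) \ge \nu t s$, because $\eta(r) \le \psi(r) / s + t$. Now put $c = (4 / (a \nu))^{\kappa}$. There is $t_0 > 0$,
independent of $\rho$ and $\eps$, such that $\eta_{c w}(r) \le (1 + \nu)^2 t \le 4 t$ if $t < t_0$. In this case a minimizer
$s'$ in the definition of $\eta_{c w}(r)$ satisfies $s' \ge \psi(r) / (4 t) \ge \nu a \eps / 4$. Hence
$c \gamma(s') \ge \gamma(\eps)$, and
$$
  \eta(\rho + \gamma(\eps)) \le \eta(r + c \gamma(s')) \le \eta_{c w}(r) \le (1 + \nu)^2 t.
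$$
If $t \ge t_0$, then \eqref{Goal} holds as soon as $\eta(\rho + \gamma(\eps)) \le t_0$. This proves statement 1 and the
formula.

Assume now statement 1. For $y \ne 0$ put $h_y(\lambda) = P_{\lambda}(y) / \eta(\| y \|)$. These functions are concave and
nondecreasing on $(0, +\infty)$, and $0 \le h_y(\lambda) \le C \max\{ 1, \lambda \}$ for small $y$ by (S). Hence every
sequence $y_n \to 0$ of nonzero vectors has a subsequence along which $h_{y_n}$ converges pointwise to a finite concave
nondecreasing function $h$ \cite[Theorem~10.9]{Rock}. By Lemma~\ref{LemSuff}, for every $\sigma$ there are $\lambda$ and a
finite $\delta$ such that
$$
  P_{\lambda}(y) \ge \min\{ \sigma \eta(\| y \|), \ \lambda \beta(\delta), \ \psi(\delta) / \delta \} \quad \forall y \in Y.
$$
So $h$ is unbounded. Being concave, it is strictly increasing and positive.

Fix $\lambda > 0$, and form the test problem from this subsequence, with $t_n = h(\lambda) \eta(\| y_n \|)$. By
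Lemma~\ref{LemTest}, $\sigma^*(0) = h(\lambda)$ and $\lambda^*(0) = \lambda$. Thus $\Lambda(h(\lambda)) = \lambda$. If two
limit functions satisfied $h_1(\lambda) < h_2(\lambda)$, we would have $h_1(\lambda') = h_2(\lambda)$ for some
$\lambda' > \lambda$, and applying $\Lambda$ would give $\lambda' = \lambda$. Therefore the limit function is unique, that
is, $h_y \to h$ as $y \to 0$.

For $v > 0$ let $B(v) = \min_{\eps > 0} \{ v / \eps + \beta(\eps) \}$, so that $\eta(r) = B(\psi(r))$. We claim that
$$
  P_{\lambda}(r u) \le \lambda B(\psi(r) / \lambda) \le P_{\lambda}(- r u).
$$
The second inequality is clear. For the first, let $\eps$ attain the middle term. If $\gamma(\eps) \le r$, use the same
$\eps$ in $P_{\lambda}(r u)$. Otherwise use the smaller number $\eps'$ with $\gamma(\eps') = r$.

It follows that $\lambda B(v / \lambda) / B(v) \to h(\lambda)$ as $v \to 0$. Hence $h$ is multiplicative. Since it is
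concave and strictly increasing, $h(\lambda) = \lambda^{\theta}$ for some $\theta \in (0, 1]$. Thus
\begin{equation} \label{RVB}
  B(c v) / B(v) \to c^{1 - \theta} \quad \text{as } v \to 0, \quad \forall c > 0.
\end{equation}
Let us deduce that $\beta$ is regularly varying with index $b = 1 / \theta - 1$.

If $\theta = 1$, then for $c > 1$, $\nu \in (0, 1)$ and $e \to 0$ we have
$$
  \min\{ \beta(c e), 2 \beta(e) \} \le B(2 c e \beta(e)) \sim B(\nu e \beta(e)) \le (1 + \nu) \beta(e).
$$
Since $\nu$ is arbitrary, $\beta(c e) \sim \beta(e)$.

If $\theta < 1$, let $s(v)$ be a minimizer in the definition of $B(v)$. Note that $s(v) \to 0$ as $v \to 0$. For all $c > 0$
we have $B(c v) \le B(v) + (c - 1) v / s(v)$. Divide by $B(v)$, use \eqref{RVB}, and let $c \to 1$ from either side. This
gives $v / s(v) \sim (1 - \theta) B(v)$. Therefore
$$
  s(v) \sim e(v) := \frac{v}{(1 - \theta) B(v)}, \qquad \beta(s(v)) \sim \theta B(v).
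$$
By \eqref{RVB}, $s(c v) / e(v) \to c^{\theta}$ and $\beta(s(c v)) / B(v) \to \theta c^{1 - \theta}$. For $c' < c < c''$ and
small $v$ we thus have $s(c' v) \le c^{\theta} e(v) \le s(c'' v)$. The monotonicity of $\beta$ now yields
$\beta(c^{\theta} e(v)) / B(v) \to \theta c^{1 - \theta}$. Since $e(v)$ is positive, continuous and tends to zero, we
conclude that $\beta(c^{\theta} e) / \beta(e) \to c^{1 - \theta} = (c^{\theta})^b$ as $e \to 0$.

Finally, given $c > 0$, put $a = c^{-1/\kappa}$ and $\lambda = a^{1 + b}$. Then
$P_{\lambda}(- r u) \sim h(\lambda) \eta(r) = a \eta(r)$. A minimizer $\eps$ in the definition of $P_{\lambda}(- r u)$ tends
to zero with $r$, so \eqref{Rescale} gives $P_{\lambda}(- r u) \ge (a + o(1)) \eta_{c w}(r)$. As $\eta_{c w} \ge \eta$, we
obtain $\eta_{c w} \sim \eta$.
\end{proof}

\begin{example}
Suppose that $\psi(r) \sim \psi_0 r^p$ with $\psi_0, p > 0$, and $\eps^{\kappa p - 1} = o(\beta(\eps))$. For all
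$c, \nu > 0$ there is $K$ such that $\psi(r + c \gamma(\eps)) \le (1 + \nu) \psi(r) + K \eps^{\kappa p}$ for small $r$ and
$\eps$. Applying this at a minimizer in the definition of $\eta(r)$, we get $\eta_{c w} \sim \eta$.

For instance, let $\phi(t) = t$, $\beta(\eps) = 2 \sqrt{\eps}$ and $\kappa = 1$. Then $\eta(r) = 3 r^{2/3}$, and
$\lambda^*(x^*) = \sigma^*(x^*)^{3/2}$ for every $w$. The global version of this formula for $w = 0$ is
\cite[Example~4]{DolgII}.
\end{example}

\begin{example}
Let $\psi(r) = \exp(-1/r)$ and $\beta(\eps) = 1 / \ln(1/\eps)$ near zero, so that $b = 0$. Comparing $\eps$ with
$\exp(-1/r)$ shows that $\eta(r) \ge r$ for small $r$. For $\nu > 0$, the point $\eps = \exp(-1 / ((1 + \nu) r))$ satisfies
$\gamma(\eps) = o(r)$, and gives $\eta_{c w}(r) \le (1 + \nu + o(1)) r$. Hence $\eta_{c w}(r) \sim \eta(r) \sim r$. For
l.s.c. objectives and every shift $w$, this penalty function therefore has the same local exact penalty parameter as
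$f + \sigma d_{\Phi}$. The quadratic growth seen in \eqref{OldBounds} disappears.
\end{example}

\subsection{The Homogeneous Case}

Let $\psi(r) = r^p$, $\beta(\eps) = \eps^b$ and $\kappa p = 1 + b$, and put $q = b / \kappa < p$. By
Example~\ref{ExPower}, $F_{\lambda}$ is exact iff $f + \sigma d_{\Phi}^q$ is exact. In this subsection $\sigma^*$ refers to
the latter function. Define
$$
  \Lambda_{\pm}(\sigma) = \sup_{s > 0} \max\big\{ 0, \ \sigma s^q - \big| s \mp \| w \| \big|^p \big\}.
$$
These functions are finite and convex on $\R$, hence continuous, and they vanish at zero.

\begin{theorem} \label{ThmRange}
If the two penalty functions are globally exact, then
\begin{equation} \label{Range}
  \Lambda_-(\sigma^*) \le \lambda^* \le \Lambda_+(\sigma^*).
\end{equation}
The same holds for the local parameters at any point of exactness at which $f$ is l.s.c. Every pair of nonnegative numbers
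satisfying \eqref{Range} is the pair of both global and local parameters of some test problem. Furthermore, for every fixed
problem with $\sigma^* < +\infty$, the supremum of $\lambda^*$ over all shifts of norm $\| w \|$ equals
$\Lambda_+(\sigma^*)$.
\end{theorem}

\begin{proof}
Let $\omega(r) = r^q$. Substitute $\rho + \gamma(\eps) = s \eps^{\kappa}$ in \eqref{Lower}, and divide by $\eps^b$. The
inequality becomes $(s - \| w \|)^p + \lambda \ge \sigma s^q$, where $s \ge \| w \|$. So \eqref{Lower} holds with
$\delta = +\infty$ if $\lambda \ge \Lambda_+(\sigma)$.

If $0 < \lambda < \Lambda_-(\sigma)$, then $(s + \| w \|)^p + \lambda \le \sigma s^q$ for some $s > 0$. Choosing $\eps$ from
$r = s \eps^{\kappa}$, we obtain \eqref{Upper} with $\delta = +\infty$. The global estimates now follow from
\eqref{LowerF}, \eqref{UpperF} and the continuity of $\Lambda_{\pm}$. The local ones follow in the same way from
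Lemma~\ref{LemTransfer}.

The substitution $r = s \eps^{\kappa}$ also shows that for $r, \lambda > 0$
\begin{equation} \label{Rays}
  P_{\lambda}(\pm r u) \ge \sigma r^q \iff \lambda \ge \Lambda_{\pm}(\sigma).
\end{equation}
Let $\sigma \ge 0$ and $\Lambda_-(\sigma) \le \ell \le \Lambda_+(\sigma)$. Choose $\tau \in [0, \sigma]$ with
$\Lambda_+(\tau) = \ell$. Take $r_n \to +0$ sufficiently fast, and let $(y_n, t_n)$ be $(- r_n u, \sigma r_n^q)$ for odd $n$
and $(r_n u, \tau r_n^q)$ for even $n$. By Lemma~\ref{LemTest} and \eqref{Rays}, this test problem has
$$
  \sigma^* = \sigma^*(0) = \sigma, \qquad \lambda^* = \lambda^*(0) = \max\{ \Lambda_-(\sigma), \Lambda_+(\tau) \} = \ell.
$$

The last assertion follows from \eqref{Range} if $\sigma^* = 0$. Otherwise take $\sigma \in (0, \sigma^*)$. There are
$x \in A$ and $y \in \Phi(x)$ with $f(x) + \sigma \| y \|^q < f^*$, and necessarily $y \ne 0$. Consider the shift
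$\| w \| y / \| y \|$. For this shift and every $\lambda > \lambda^*$ we have
$P_{\lambda}(y) \ge f^* - f(x) > \sigma \| y \|^q$. Hence $\lambda^* \ge \Lambda_+(\sigma)$ by \eqref{Rays}. It remains to let
$\sigma \to \sigma^*$.
\end{proof}

\begin{remark}
For $p = 2$ and $b = \kappa = 1$, inequalities \eqref{Range} take the form
$$
  \max\Big\{ 0, \frac{(\sigma^*)^2}{4} - \| w \| \sigma^* \Big\} \le \lambda^* \le \frac{(\sigma^*)^2}{4} + \| w \| \sigma^*.
$$
In \cite[Remark~3]{DolgII} this upper bound is stated for mappings whose values are points or half-lines, and
\cite[Example~1]{DolgII} attains both endpoints. Theorem~\ref{ThmRange} removes the term $\| w \|^2$ from \eqref{OldBounds}
for all set-valued mappings. It also shows that every intermediate value occurs, and that for no individual problem can the
upper bound be lowered without using the direction of $w$.
\end{remark}

\end{document}
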